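# Learning Equilibria in Repeated Auctions with Budgets: Impossibility and Bid Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget-constrained advertisers bid in long sequences of second-price auctions while knowing little about one another. Balseiro and Gur asked whether one strategy can attain the optimal guarantee against arbitrary competitors and also be an equilibrium when everyone adopts it. They gave an approximate answer for large, stable markets. We study the question for a fixed number of advertisers.

With three or more advertisers who observe only their own outcomes, the answer is negative. No rule that maps an advertiser's own type to a strategy is an asymptotic Nash equilibrium in all markets, whatever its off-equilibrium performance and however tight the budgets. The obstacle is that deviations cannot be attributed.

They can be attributed when there are two advertisers or when the platform publishes bids. In both cases we construct an optimally competitive strategy that is an asymptotic Nash equilibrium for all value distributions and all sufficiently tight budgets, with no stability or large-market assumption. Without tight budgets or published bids, every optimally competitive rule leaves a gain from deviation of order at least $1/K$ in some market with $K$ advertisers.

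**Keywords:** Repeated auctions, budgets, learning equilibrium, private monitoring, approachability, competitive analysis

## 1 Introduction

Online advertisers buy impressions one at a time, through algorithms that must make a budget last for a campaign. The budget makes the interaction strategic even under the second-price rule. A losing bid sets the winner's price, and so affects how hard the winner can compete later.

**Learning.** An advertiser knows neither the values nor the budgets of its rivals. Balseiro and Gur (2017) introduced adaptive pacing for this setting. They showed that it earns the largest fraction of the hindsight optimum that any strategy can guarantee.

**Incentives.** An algorithm will remain in use only if advertisers have no reason to replace it. The same authors showed that adaptive pacing is an approximate equilibrium when expenditures are strongly monotone and any two advertisers rarely meet. That analysis does not cover a keyword or an audience contested by a few large advertisers.

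**Research questions.** (i) Is any bidding rule an equilibrium in all markets of a given finite size? (ii) Can such a rule also be optimally competitive? (iii) How do the answers depend on what the platform discloses?

### 1.1 Main contribution

**Impossibility.** For every $K\ge3$ there is no learning equilibrium under private feedback (Theorem 3.1). The result covers all strategies, including randomized, asymmetric and collusive ones. It assumes nothing about regret, efficiency or computation. The proof shows that a deviator can run a fictitious extra bidder whose owner the others cannot identify. Resisting that bidder enough to deter one possible owner rewards another.

**Equilibrium with the optimal guarantee.** For tight budgets, attribution is the only obstacle. We give optimally competitive learning equilibria for two advertisers under private feedback, and for any number of advertisers when bids are published (Theorem 4.2). The strategies need no prior knowledge of value distributions or of rivals' budgets, and they withstand fully informed deviations.

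**Large markets.** Without tight budgets, every optimally competitive rule with private feedback has equilibrium error $\Omega(1/K)$ in some market with parallel auctions (Theorem 5.1). This is the order of the bound that Balseiro and Gur obtain for adaptive pacing.

### 1.2 Related work

**Strategic behavior against pacing.** The closest result is due to Fikioris et al. (2026a). When all impressions are equally valuable and only wins count, their pacing algorithm secures a budget-proportional share and is therefore an equilibrium for any $K$. Theorem 3.1 shows that under private feedback no algorithm extends this to random values, even nearly constant ones. Fikioris et al. (2026b) hold a single strategic rival of a pacing controller to a budgeted Stackelberg value. We instead hold a deviator to the payoff it earns by complying.

**Convergence.** Pacing equilibria are PPAD-hard to compute (Chen et al. 2021), as is joint no-regret bidding (Yang et al. 2026), and autobidding dynamics can cycle (Paes Leme et al. 2024). Afiouni and Kroer (2026) give conditions for convergence, and Gaitonde et al. (2023) bound welfare without it. Our obstacle concerns incentives, and it persists with unlimited time and computation.

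**Learning equilibria.** The solution concept is from Brafman and Tennenholtz (2004). Ashlagi et al. (2006) construct such equilibria for first-price auctions without budgets. Dobzinski et al. (2012) show that private budgets preclude truthful Pareto-optimal auctions, whereas we do not require optimality.

**Techniques.** The fictitious bidder draws on false-name bidding (Yokoo et al. 2004, Pan et al. 2024) and on the scenario arguments of Fischer et al. (1986). The importance of identifying deviators is familiar from Fudenberg et al. (1994). Our constructions use approachability (Blackwell 1956), reduced forms and ironing (Border 1991, Myerson 1981), and the frequency tests of Jackson and Sonnenschein (2007). For allocation without money and with known entitlements, Lin et al. (2026) obtain robust equilibria through Border's theorem, and Csóka (2026) analyzes rank-based bids.

## 2 Incomplete information model

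We use the model of Balseiro and Gur (2017). There are $K$ advertisers and $T$ second-price auctions with no reserve. Ties follow a fixed order. The values $v_{k,t}\in[0,\bar v]$ are independent, and those of advertiser $k$ have distribution $F_k$, with bounded density and mean $m_k$. Advertiser $k$ has budget $\rho_kT$, where $0<\rho_k\le\bar v$, and never bids more than it has left.

Write $b_{k,t}$ for its bid and $d_{k,t}$ for the highest competing bid. On winning it pays $z_{k,t}=d_{k,t}$ and earns $u_{k,t}=v_{k,t}-d_{k,t}$. Otherwise both are zero. Its type is $\theta_k=(F_k,\rho_k)$, and a *market* is a profile $\theta$ of types.

**Information structure.** Under *private feedback* an advertiser observes its values, whether it won, and what it paid. Under *published bids* it also observes who bid what in earlier periods. A strategy is *admissible* if it uses only these observations and its own randomization.

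**Equilibrium solution concept.** A *rule* $\beta$ assigns an admissible strategy to each $(k,K,\theta_k,T)$. With $\Pi_k$ denoting total expected utility, the gain from deviation is
$$\Gamma_T(\beta;\theta)=\max_k\sup_{\beta'}\frac1T\left(\Pi_k^{\beta',\beta_{-k}}-\Pi_k^{\beta}\right).$$
The rule is a *learning equilibrium* on a class of markets if $\Gamma_T(\beta;\theta)\to0$ for each market in the class. Our positive result lets $\beta'$ use all types and everything that happened in earlier periods. Our negative results use only admissible deviations.

**Off-equilibrium performance.** Let $\pi_k^H$ be the largest utility obtainable within the budget in hindsight. A strategy is *optimally competitive* if
$$\sum_tu_{k,t}\ge\frac{\rho_k}{\bar v}\,\pi_k^H-o(T)$$
uniformly over all values, all competing bids and all realizations of its randomization. Adaptive pacing has this property, and no larger fraction can be guaranteed (Balseiro and Gur 2017, Theorems 3.1 and 3.3).

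**Tight budgets.** Put $P=\sum_k\rho_k$, $\rho_{-k}=P-\rho_k$ and $y_k^*=\rho_k/\rho_{-k}$. With $\phi_k(q)=F_k^{-1}(1-q)$, define
$$V_k(y)=\int_0^1\phi_k(q)(1-q^y)\,dq,\qquad \lambda_k=\frac{V_k'(y_k^*)}{\rho_{-k}}.$$
Thus $V_k(y)$ is the value won per period by an advertiser that loses with probability $q^y$ at upper quantile $q$. The function $V_k$ is increasing and concave, with $V_k(0)=0$ and $V_k(\infty)=m_k$. Chebyshev's integral inequality gives
$$V_k(y)\ge m_k\,y/(1+y).\tag{1}$$

**Definition 2.1. (Tight market)** A market is *tight* if, for all $j\ne k$,
$$\lambda_k\left(\frac{m_j\rho_j^2}{3\rho_{-k}^2}-3P\right)\ge\bar v,\qquad \rho_j^2\le\bar v\rho_k,\qquad P+\sqrt{\bar vP}\le\frac{m_j}3.$$

Multiplying all budgets by $s$ divides each $\lambda_k$ by $s$. Hence every market becomes tight when its budgets are scaled down, whatever the distributions and budget ratios. Tightness implies $\lambda_k\ge1$.

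## 3 Impossibility of equilibrium under private feedback

**Theorem 3.1. (No learning equilibrium)** There is an absolute constant $\varepsilon_0>0$ with the following property. For every $K\ge3$ there is a finite set $\Theta$ of tight markets with $K$ advertisers such that, for all large $T$, every rule with private feedback satisfies
$$\max_{\theta\in\Theta}\Gamma_T(\beta;\theta)\ge\varepsilon_0\bar v.$$

The proof applies unchanged if the platform also tells each advertiser its highest competing bid.

We describe the main ideas. When values are nearly constant and budgets are tight, an equilibrium must divide the impressions almost exactly in proportion to budgets. What remains to be contested is which impressions each advertiser gets.

Take three advertisers with equal budgets, and add a *ghost* whose bid increases slightly with a uniform random number. The ghost could belong to advertiser 3, which wants to select its best impressions. It could also belong to advertiser 1 or 2, in a market where that advertiser has a double budget and advertiser 3 has almost none.

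An owner never pays for outbidding its own ghost. To keep an owner with a double budget from profiting by these savings, the other bids must be fairly concentrated. Against such bids, advertiser 3 selects better than three advertisers can all do at once. The proof reduces this conflict to the inequality $13/48>12/48$.

## 4 Equilibrium when deviations can be attributed

### 4.1 Rank steps

Suppose the competing bid has upper quantile function $h$. Let an advertiser whose value is at upper quantile $a$ bid $h(a^{1/y})$. Its expected payment is $\int h(q)q^y\,dq$, and a single rival's is
$$\int_0^1h(a^{1/y})\,a^{1/y}\,da=y\int_0^1h(q)q^y\,dq.\tag{2}$$
The ratio is $y$ for every $h$. Moreover, rival $k$ wins value at most $V_k(y)$. By choosing $y$ so as to spend at rate $r$, the advertiser makes the rival pay $ry$ for value at most $V_k(y)$, however the rival bids. The following procedure enforces this without knowing $h$.

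Let $J=\lceil\log T\rceil$, and divide the horizon into batches of $\lceil\sqrt T\rceil$ periods. In the first batch the advertiser bids zero and forms the empirical distribution $\hat F$ of its values. Afterwards the *class* of a value $v$ is $\min\{J,1+\lfloor J(1-\hat F(v))\rfloor\}$.

A *plan* consists of a multiple $y$ of $J^{-2}$ in $[0,J/r]$ and a bid in $\{0,1/J,\dots,J\}$ for each class. Put
$$p_{y,i}=J\int_{(i-1)/J}^{i/J}a^{1/y}\,da,\qquad p_{0,i}=0.$$
Let $\ell$ indicate that the advertiser loses with a bid below $J$. A period with parameter $y$, class $i$, bid $b$ and payment $z$ has a score vector $g$. This vector has one coordinate for each possible pair (parameter, class), equal to $\ell-p_{y,i}$ for the realized pair and zero for the others. Its two further coordinates are $z-r$ and $ry-b\ell-2/J$.

**Rank step with rate $r$.** The state is a vector $Q$, initially zero.

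1. Draw a plan from a distribution under which, for a uniform class, $\mathbb E[Q\cdot g]\le0$ against every competing bid and tie outcome. Lemma A.2 shows that one exists.
2. Submit the plan's bid for the current class, observe $g$, and set $Q\leftarrow(Q+g)^+$.

### 4.2 The strategies

Both strategies protect a main routine in the same way.

**Safeguard.** Let $\Lambda=T^{19/20}$. At the start of each later batch, with $t$ periods elapsed, check that cumulative utility is at least $\rho_kt-\Lambda$ and cumulative expenditure is at most $\rho_kt+\Lambda$.

- If both hold, follow the main routine in that batch.
- Otherwise use adaptive pacing: bid $v/(1+\mu)$ and set $\mu\leftarrow(\mu+T^{-1/2}(z-\rho_k))^+$. The multiplier starts at zero and changes only in these periods.

Once less than $J$ of the budget remains, bid zero.

**Rank pacing ($K=2$, private feedback).** The main routine takes rank steps with rate $\rho_k$.

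For more advertisers we need the winning probabilities $1-q^{y_k^*}$ to be jointly feasible.

**Lemma 4.1. (Feasibility)** Let $r_1,\dots,r_K>0$ and $r_{-k}=\sum_{j\ne k}r_j$. There is a lottery over at most $KJ+1$ orderings of the pairs $(k,i)$, each placing $(k,i)$ above $(k,i+1)$, with the following property. If classes are independent and uniform and the highest realized pair wins, then advertiser $k$ wins in class $i$ with probability $J\int_{(i-1)/J}^{i/J}(1-q^{r_k/r_{-k}})\,dq$.

**Rank pacing ($K\ge3$, published bids).** The main routine has three phases. The first advertiser to fail a check becomes the *target*, which starts phase 3.

1. *Announcement.* Bid $\rho_k$ once, and let $r_1,\dots,r_K$ be the published bids. Advertiser $k$ fails if $r_k=0$ or $r_k^2>\bar vr_{-k}$.
2. *Accord.* Within each batch, use the orderings of Lemma 4.1 in proportion to their probabilities, on a common schedule. In class $i$, bid $\sum_jr_j+s/T$, where $s$ is the position of $(k,i)$ from the bottom of the current ordering. An advertiser fails if its bid corresponds to no class. It also fails if, for some ordering, its count of some class differs by more than $T^{9/10}$ from $1/J$ times the uses of that ordering.
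3. *Enforcement.* The advertisers other than the target $k$ split each batch in proportion to their announcements. Each takes rank steps with rate $r_{-k}$ in its own part. All other prescribed bids are zero.

**Theorem 4.2. (Optimally competitive learning equilibrium)** Suppose that $K=2$ or that bids are published. Then rank pacing is optimally competitive, and it is a learning equilibrium on the class of tight markets. In such a market,
$$\Pi_k/T\to V_k(y_k^*)-\rho_k.$$

In the accord and in rank steps, a deviator pays $\rho_{-k}y$ for value at most $V_k(y)$. Concavity makes even spending optimal. The remaining threat is to push a rival into adaptive pacing, and tightness ensures that this costs more than it yields.

## 5 Limits of approximate equilibrium in large markets

In the parallel auctions model of Balseiro and Gur (2017), each advertiser joins one of $M$ auctions in each period, independently and according to its own distribution. Let $a_k$ be the vector of probabilities that advertiser $k$ meets each rival. Under their stability assumption, and with a common step size, their proof bounds the limiting gain from deviating from adaptive pacing by $O(\max_k\|a_k\|_2^2)$.

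**Theorem 5.1. (Lower bound on the equilibrium error)** There is an absolute constant $c>0$ such that, for every $M\ge1$, some finite set $\Theta$ of markets with $M$ auctions, $K=2M$ advertisers and $\|a_k\|_2^2\le4/K$ has the following property. Every optimally competitive rule with private feedback satisfies
$$\liminf_{T\to\infty}\max_{\theta\in\Theta}\Gamma_T(\beta;\theta)\ge c\bar v/K.$$

The case $M=1$ shows that tightness cannot be dropped from Theorem 4.2. We do not claim that these markets satisfy the stability assumption.

The proof changes the types of $M$ advertisers one at a time, as in Mailath and Postlewaite (1990). Together the changes lower rivals' bids by a constant, so imitating one of them is worth $\Omega(1/M)$.

## 6 Concluding remarks

**Summary of results.** On tight markets with $K\ge2$ advertisers and private feedback, a learning equilibrium exists exactly when $K=2$. With published bids one exists for every $K$. In both positive cases it can be chosen optimally competitive.

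**Market design implications.** Better bidding algorithms alone cannot remove the incentive to manipulate a thin second-price market. When budgets are tight, disclosing bids can remove it, without any change to the allocation or payment rule.

**Limitations.** Our constant $\varepsilon_0$ is very small, and the markets of Theorem 3.1 have at most three large advertisers. The equilibria of Theorem 4.2 are not claimed to be efficient or subgame perfect, and we have not optimized their convergence rate or running time. Existence under published bids without tight budgets remains open.

## A Proofs of main results

### A.1 Proof of Theorem 3.1

**Preliminaries.** We use a variant of the guarantee of Fikioris et al. (2026a). All lemmas are proved in Appendix B.

**Lemma A.1.** Suppose $n\le T$ periods remain, an advertiser has budget $B'>0$ left, and all advertisers together have $B$ left. An admissible strategy that does not use $B$ wins at least $nB'/B-O(\sqrt T\log T)$ of these periods on every path.

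Normalize $\bar v=2$. Fix a small $\Delta>0$, and put
$$\bar l=\lceil1/\Delta\rceil,\qquad\delta_l=2^{-l}\Delta^2,\qquad\zeta=\Delta\,\delta_{\bar l+1}.$$
Bids and budgets are measured in tokens. A token is worth at most $\zeta$, and so little that all the markets below are tight. Payments then affect utility by $O(\zeta T)$.

Type $(\delta,r)$ has $rT$ tokens and values $1+\delta\omega_t$, with $\omega_t$ uniform on $[0,1]$. Call $(\zeta,\zeta/K)$ the *small* type. For $1\le l\le\bar l+1$, the set $\Theta$ contains the following markets, in which all unlisted advertisers are small.

- $\mathcal M(l)$: advertisers $1,2,3$ have type $(\delta_l,1)$.
- $\mathcal M(j,i,x,l)$, for distinct $i,j\in\{1,2,3\}$ and $x\in\{-\Delta,0,\Delta\}$: advertiser $j$ has type $(\delta_l,1)$ and advertiser $i$ has type $(\zeta,2+x)$.

Suppose $\Gamma_T\le\zeta$ throughout $\Theta$. We derive a contradiction when $\Delta$ is a sufficiently small absolute constant and $T$ is large. All constants in $O(\cdot)$ are absolute.

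**Step 1: shares are nearly proportional.** Fix $(j,i,x)$. In $\mathcal M(j,i,x,l)$, let $Ts_l$ be the expected number of wins of $j$. Let $Tq_l$ be the expected sum of its $\omega_t$ over those wins. Advertiser $j$ can use Lemma A.1 or imitate type $(\delta_{l'},1)$. Therefore
$$s_l+\delta_lq_l\ge\frac1{3+x}-O(\zeta),\qquad s_l+\delta_lq_l\ge s_{l'}+\delta_lq_{l'}-O(\zeta).$$
Put $\kappa_l=(1/(3+x)-s_l)^+/\delta_l$. The first inequality gives $\kappa_l=O(1)$. Adding the two imitation inequalities for $l$ and $l+1$ gives $q_l-q_{l+1}\ge-O(\Delta)$. Imitation of $l+1$ by $l$ then gives
$$\kappa_l\le\tfrac12\kappa_{l+1}+q_l-q_{l+1}+O(\Delta).$$
Summing yields $\sum_{l\le\bar l}\kappa_l=O(1)$. So some $l$ has $\kappa_l=O(\Delta)$ for all 18 choices of $(j,i,x)$.

Fix this $l$, and put $\delta=\delta_l$ and $\eta=\delta/100$. Under the rule, advertiser $i$ loses at least $Ts_l$ periods in expectation. Its utility is its number of wins, up to $O(\zeta T)$. Hence every deviation of $i$ in $\mathcal M(j,i,x,l)$ satisfies
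$$\mathbb E[\text{periods lost by }i]\ge\frac T{3+x}-O(\Delta\eta T).\tag{A-1}$$

In $\mathcal M(l)$ the three large advertisers together earn at most $(1+3\delta/4)T$, since the maximum of three uniforms has mean $3/4$. One of them, which we call 3, therefore earns at most
$$(1/3+\delta/4)T.\tag{A-2}$$

**Step 2: the ghost experiment.** Consider second-price auctions among $K+1$ bidders. Advertisers 1 and 2 follow the rule for type $(\delta,1)$. Advertisers $3,\dots,K$ follow it for the small type. A ghost bids $3+\eta\omega_t$, with fresh uniform $\omega_t$, and almost surely never ties.

After $t$ periods put $n=T-t$. Let $N_1,N_2,N_g,N_0$ count the wins of 1, of 2, of the ghost and of the small advertisers. Every winner other than the ghost pays at least 3, so $N_0\le\zeta T$. Let $B_j$ be the remaining budget of $j\in\{1,2\}$, and define
$$Y_j=\frac{T-3(N_j+N_0)}n,\qquad Y_g=\frac{T-3N_g}n.$$
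Then
$$Y_1+Y_2+Y_g=3-3N_0/n.\tag{A-3}$$
Let $\sigma^*$ be the first time at which $|Y_g-1|>1/10$ or $t=t^*:=\lfloor25T/26\rfloor$. Up to $\sigma^*$ we have $n\ge T/26$, and the three processes are bounded and move by $O(1/T)$ per period. In particular,
$$T-(3+\eta)N_g\ge0.8n,\qquad B_1+B_2\le2.2n.\tag{A-4}$$

An advertiser can *host* the ghost. It simulates its own role in the experiment and submits the larger of that bid and the ghost's. If it loses, both simulated bidders have lost. If it wins, it learns the highest outside bid and can compute the simulated outcome. Everyone else receives exactly the feedback of the experiment.

The same experiment is therefore reproduced up to $\sigma^*$ by each of these deviations:

- advertiser $i$ hosts in $\mathcal M(j,i,x,l)$, where $\{i,j\}=\{1,2\}$;
- advertiser 3 hosts in $\mathcal M(l)$, taking $\omega_t$ from its true value.

A host pays no more than its simulated winner does. By (A-4), all these deviations respect the budget. Each host observes $N_g$, and hence $\sigma^*$.

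**Step 3: constraints from hosts 1 and 2.** Let $\{i,j\}=\{1,2\}$. Let $c_{j,t}$ be the highest bid among $j$ and the small advertisers. Define the cumulative quantities
$$a_j=\sum_{j\text{ wins}}(\text{price}-3)\ge0,\qquad e_j=\sum_{i\text{ or the ghost wins}}(c_{j,t}-3).$$
Host $i$ pays $c_{j,t}$ when it wins. Its true remaining budget plus that of $j$ is therefore $S_j+xT$, where
$$S_j=3n+3N_0-a_j-e_j,\qquad B_j=nY_j+3N_0-a_j.\tag{A-5}$$
By (A-4), $S_j\ge B_1+B_2+0.8n$. So the weights $w_j=B_j/S_j\ge0$ satisfy $w_1+w_2\le3/4$.

Let host $i$ switch to Lemma A.1 at a stopping time $\sigma\le\sigma^*$ of its own history. The small advertisers hold at most $\zeta T$ tokens. Thus (A-1) gives, with all quantities evaluated at $\sigma$,
$$\mathbb E\left[N_j+N_0+\frac{nB_j}{S_j+xT}\right]\ge\frac T{3+x}-O(\Delta\eta T).\tag{A-6}$$
Put $L_j=(1-w_j)a_j-w_je_j$. For $x=0$, the bracket equals $(T-L_j)/3+(1-w_j)N_0$. Both hosts can stop at $t\wedge\sigma^*$ for any fixed $t$. At such a time,
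$$\mathbb E[L_1+L_2]\le O(\Delta\eta T).\tag{A-7}$$

**Step 4: prices stay near 3.** Let $\bar c_{j,t}$ be the projection of $(c_{j,t}-3)/\eta$ on $[0,1]$. Using the weights at the stopping time, define
$$f_t=\begin{cases}(1-w_j)\max\{\bar c_{i,t},\omega_t\}-w_i\bar c_{i,t}&\text{if }j\in\{1,2\}\text{ wins},\\-w_1\bar c_{1,t}-w_2\bar c_{2,t}&\text{if the ghost wins},\\0&\text{otherwise.}\end{cases}$$
Let $R^+$ be the total excess of the price over $3+\eta$ in periods won by 1 or 2. Let $R_j^-$ be the sum of $(3-c_{j,t})^+$ over the periods counted in $e_j$. When $j$ wins, it pays $\max\{c_{i,t},3+\eta\omega_t\}$. Comparing terms period by period gives
$$L_1+L_2=\eta\sum_tf_t+(1-w_1-w_2)R^++w_1R_1^-+w_2R_2^-.\tag{A-8}$$
Since $|f_t|\le1$, (A-7) shows that $\mathbb ER^+$ and $\mathbb E[w_jR_j^-]$ are $O(\eta T)$. Also $a_j\le\eta T+R^+$ and $|e_j|\le\eta T+R^++R_j^-$. Hence, at every time $t\wedge\sigma^*$,
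$$\mathbb E\big[a_j+w_j|e_j|\big]=O(\eta T).\tag{A-9}$$

**Step 5: wins are evenly spread.** Fix $s<s'\le t^*$ and an event $A$ observed by host $i$ by time $s$. Let $\sigma$ equal $s'\wedge\sigma^*$ on $A$ and $s\wedge\sigma^*$ otherwise. Adding (A-9) for the two times shows that it also holds at $\sigma$.

By (A-5), replacing $B_j$ by $nY_j$ and $S_j$ by $3n$ changes the bracket in (A-6) by $O(a_j+w_j|e_j|+N_0)$. The bracket then becomes
$$\frac{T-nY_j}3+\frac{n^2Y_j}{3n+xT}=\frac T3-\frac{xT}9Y_j+O(x^2T).$$
Taking $x=\pm\Delta$ and using $\eta\le\Delta^2$ gives $|\mathbb EY_j(\sigma)-1|=O(\Delta)$.

Write $X_t=Y_j(t\wedge\sigma^*)-1$. Since $A$ is arbitrary, the conditional mean of $X_{s'}-X_s$ given the host's history has $L^1$ norm $O(\Delta)$. Therefore
$$\mathbb EX_{s'}^2-\mathbb EX_s^2\le O(\Delta)+O\big((s'-s)^2/T^2\big).$$
Summing over $\lceil\Delta^{-1/2}\rceil$ blocks of nearly equal length gives $\mathbb EX_{t^*}^2=O(\Delta^{1/2})$.

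Put $\gamma=\Delta^{1/4}$. At $\sigma^*$ we now have $\mathbb E|Y_j-1|=O(\gamma)$, and the same holds for $Y_g$ by (A-3). Markov's inequality, (A-5) and (A-9) give, at $\sigma^*$,
$$\mathbb P(\sigma^*<t^*)=O(\gamma),\qquad\mathbb EN_g=\frac{t^*}3+O(\gamma T),\qquad\mathbb E\left|w_j-\tfrac13\right|=O(\gamma).\tag{A-10}$$

**Step 6: the ghost selects well.** Sums in this step run up to $\sigma^*$. Let $\alpha_t\ge\alpha'_t$ be the numbers $\bar c_{1,t},\bar c_{2,t}$ in order. The ghost wins exactly when $\omega_t>\alpha_t$, and $\omega_t$ is independent of the past and of $(\alpha_t,\alpha_t')$.

By (A-7) and (A-8), $\mathbb E\sum f_t\le O(\Delta T)$. Replacing the weights by $1/3$ costs $O(\gamma T)$. Outside the $N_0$ periods won by small advertisers, $3f_t$ then equals
$$\big(2\max\{\alpha'_t,\omega_t\}-\alpha'_t\big)\mathbf 1\{\omega_t<\alpha_t\}-(\alpha_t+\alpha'_t)\mathbf 1\{\omega_t>\alpha_t\}.$$
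Its mean over $\omega_t$ is
$$2\alpha_t^2-\alpha_t+(\alpha_t')^2-\alpha'_t\ge2\alpha_t^2-\alpha_t-\tfrac14.$$
By (A-10), $\mathbb E\sum\alpha_t=2t^*/3+O(\gamma T)$. It follows that $\mathbb E\sum\alpha_t^2\le11t^*/24+O(\gamma T)$, and so
$$\mathbb E\sum\omega_t\mathbf 1\{\text{ghost wins}\}=\mathbb E\sum\frac{1-\alpha_t^2}2\ge\frac{13}{48}t^*-O(\gamma T)=\frac{25}{96}T-O(\gamma T).\tag{A-11}$$

**Step 7: advertiser 3 gains.** In $\mathcal M(l)$, let advertiser 3 host until $\sigma^*$ and then use Lemma A.1. At $\sigma^*$ it holds at least $nY_g-\eta T-\zeta T$ tokens. By (A-3) and (A-5), its rivals hold at most $n(3-Y_g)+O(\zeta T)$. Its total number of wins is therefore at least
$$N_g+\frac{nY_g-\eta T}3-O(\zeta T)=\frac{(1-\eta)T}3-O(\zeta T).$$
Add $\delta$ times (A-11) and compare with (A-2). The gain per period is at least
$$\delta\left(\frac1{96}-\frac1{300}-O(\gamma)\right).$$
For small $\Delta$ this exceeds $\Delta\delta\ge\zeta$, a contradiction. Take $\varepsilon_0=\zeta/2$. ∎

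### A.2 Proof of Theorem 4.2

**Preliminaries.** Error terms may depend on the market but are uniform over deviations. A *compliant* advertiser is one that follows rank pacing.

**Lemma A.2.** For every $Q\ge0$, the distribution over plans required in a rank step exists.

**Lemma A.3.** Suppose advertiser $j$ takes rank steps with a fixed rate $r$, in periods determined by the past. With probability $1-o(1)$, the following hold for every time interval, with sums over the rank steps in that interval.

1. $\sum(z_{j,t}-r)\le T^{11/12}$.
2. $\sum b_{j,t}\ell_t\ge r\sum y_t-o(T)$.
3. Advertiser $j$ wins value at least $\sum V_j(1/y_t)-o(T)$.
4. A rival $k$ wins value at most $\sum V_k(y_t)+o(T)$, and wins at most $\sum y_t/(1+y_t)+o(T)$ periods.

**Lemma A.4.** Suppose all advertisers except possibly $k$ bid as the accord prescribes. With probability $1-o(1)$ they pass its checks, and over the first $t$ periods of the accord, for every $t$, the following hold up to $O(T^{11/12})$.

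1. Each advertiser $i$ pays $r_it$.
2. Each compliant $j$ wins value at least $\big(V_j(r_j/r_{-j})-O(1/J)\big)t$.
3. Advertiser $k$ wins value at most $\big(V_k(r_k/r_{-k})+O(1/J)\big)t$.

**Step 1: optimal competitiveness.** Drop the advertiser's index. The following facts about adaptive pacing are due to Balseiro and Gur (2017). The multiplier cannot increase once $\mu\ge\bar v/\rho-1$, so $\mu\le\bar v/\rho$ for large $T$. Telescoping $\mu$ and $\mu^2$ shows that, over the pacing periods of any interval,
$$\sum(z_t-\rho)\le O(\sqrt T),\qquad\sum\mu_t(\rho-z_t)\le O(\sqrt T).\tag{A-12}$$
Each pacing period also satisfies
$$u_t\ge\frac\rho{\bar v}(v_t-d_t)^+-\mu_t(\rho-z_t).\tag{A-13}$$
For a loss, this follows from $(v_t-d_t)^+\le\mu_t\bar v$. For a win, it follows from $u_t\ge\mu_td_t$ and $d_t\le\bar v$.

Bids in the main routine are at most $J$ for large $T$. So a batch of that routine ends with utility at least $\rho t-O(\Lambda)$ and expenditure at most $\rho t+O(\Lambda)$. By (A-12), the expenditure bound holds at all times. The budget can therefore fall below $J$ only in the last $o(T)$ periods.

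Up to the end of the last main batch, use the utility bound and $\rho\ge(\rho/\bar v)(v_t-d_t)^+$. After it, use (A-12) and (A-13). On every path,
$$\sum_tu_t\ge\frac\rho{\bar v}\sum_t(v_t-d_t)^+-o(T)\ge\frac\rho{\bar v}\pi^H-o(T).$$

**Step 2: triggering the safeguard is expensive.** Let the market be tight, let $k$ play arbitrarily, and let the others comply. We work on the events of Lemmas A.3 and A.4, and ignore the first batch and the last $o(T)$ periods.

Suppose $K\ge3$. The second tightness condition ensures that compliant announcements pass. If the accord begins, the announced total $P'$ satisfies $P'\le P+\sqrt{\bar vP}\le m_j/3$. By (1) and Lemma A.4, each compliant $j$ then earns at least $2\rho_j-o(1)$ per period, up to $O(T^{11/12})$. So no compliant advertiser triggers its safeguard during the accord, and only $k$ can become the target.

For every $K$, the expenditure check of a compliant advertiser never fails. This follows from (A-12) and the first parts of Lemmas A.3 and A.4.

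Let $\tau$ be the end of the last batch in which some $j\ne k$ uses adaptive pacing, with $\tau=0$ if there is none. That advertiser failed the utility check. So the value $W$ it has won by time $\tau$ satisfies $W\le2\rho_j\tau+o(T)$.

Assign a level $x_t$ to each period $t\le\tau$ in which $j$ is active:
$$x_t=\begin{cases}m_j/(1+\mu_t)&\text{under adaptive pacing},\\\rho_{-k}(1+y_t)&\text{in a rank step},\\P'&\text{in the accord.}\end{cases}$$
With $f=\rho_j/\rho_{-k}$, there are at least $f\tau-o(T)$ such periods.

A pacing period wins value at least $\mu_tz_t$. Combining this with (A-12), (1) and the two lemmas gives $W\ge\sum m_j\rho_j/x_t-\rho_j\tau-o(T)$. Hence
$$\sum1/x_t\le3\tau/m_j+o(T).$$
Applying $x\ge2\nu-\nu^2/x$ with $\nu=m_jf/3$ yields $\sum x_t\ge m_jf^2\tau/3-o(T)$.

Let $R$ be the expenditure of all rivals of $j$ up to $\tau$. We compare it with the levels.

- In pacing periods, the sum of the levels equals the sum of $j$'s bids up to $o(T)$, with probability $1-o(1)$ by Azuma's inequality. Each bid is at most either a rival's payment or the value $j$ wins.
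- In rank steps and in the accord, the lemmas show that the levels exceed rivals' payments by at most $\rho_j\tau+o(T)$ in total.

Thus $\sum x_t\le R+W+\rho_j\tau+o(T)$. Subtracting the expenditure of the other compliant advertisers and using tightness, advertiser $k$ has spent at least
$$\left(\frac{m_jf^2}3-3P\right)\tau-o(T)\ge\frac{\bar v\tau}{\lambda_k}-o(T)\tag{A-14}$$
by time $\tau$.

**Step 3: bounding every deviation.** Each period after $\tau$ is an accord period or a rank step against $k$. In the first case set $y_t=r_k/\rho_{-k}$. In the second, all advertisers other than $k$ and the one taking the step bid zero, so $k$ pays at least $b_{j,t}\ell_t$.

Let $W_k$ and $R_k$ be the total value won and the total expenditure of $k$. The lemmas and (A-14) give
$$W_k\le\bar v\tau+\sum_{t>\tau}V_k(y_t)+o(T),\qquad R_k\ge\frac{\bar v\tau}{\lambda_k}+\rho_{-k}\sum_{t>\tau}y_t-o(T).\tag{A-15}$$
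By concavity, $V_k(y)-\lambda_k\rho_{-k}y\le V_k(y_k^*)-\lambda_k\rho_k$, and the right side is nonnegative. Since $\lambda_k\ge1$ and $R_k\le\rho_kT$,
$$W_k-R_k=(W_k-\lambda_kR_k)+(\lambda_k-1)R_k\le T\big(V_k(y_k^*)-\rho_k\big)+o(T).$$

**Step 4: compliance attains the bound.** For $K\ge3$, the accord lasts for $T-o(T)$ periods, and Lemma A.4 gives the claim.

For $K=2$, repeat Step 3 for the number of wins, using the concave function $y/(1+y)$. Its slope at $y_k^*$ is at least $V_k'(y_k^*)/\bar v$, so the periods before $\tau$ are again paid for. Keeping the gap between this function and its tangent shows that $k$ wins at most
$$\frac{\rho_k}PT-\left(\frac{\rho_k}P\right)^2\tau-\sum_{t>\tau}\frac{(y_t-y_k^*)^2}{(1+y_k^*)^2(1+y_t)}+o(T)$$
periods.

When both advertisers comply, this bound holds for each, and their wins sum to $T$. Hence $\tau=o(T)$, and the parameter of $j$ is within $o(1)$ of $y_k^*=1/y_j^*$ in all but $o(T)$ periods. By Lemma A.3, advertiser $j$ wins value at least $TV_j(y_j^*)-o(T)$. It pays at most $\rho_jT$.

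Total utilities are $O(T)$ in absolute value, so the exceptional events affect expectations by $o(T)$. ∎

### A.3 Proof of Theorem 5.1

**The markets.** Normalize $\bar v=1$. Each auction has one permanent *resident*, whose value $v$ is uniform on $[1/2,1]$. There are also $M$ *visitors*, who join uniformly random auctions and have expenditure rate 1. Then $\|a_k\|_2^2\le2/M$.

A visitor of type A has uniform values on $[0,1]$. Type B has density $1/2$ on $[0,1/8]$, density $3/2$ on $(1/8,1/4]$, and density 1 above. In market $n\in\{0,\dots,M\}$, the first $n$ visitors have type B and the others have type A.

Let $W$ be the highest visitor value in a given auction, or zero if no visitor joins. Its distribution $H_n$ has density between $1/(2e)$ and $3/2$ on $(0,1)$. Put $G_n(\alpha)=\mathbb E[W\mathbf 1\{W\le\alpha v\}]$, and give residents the rate $\rho=G_0(1)$.

On $[3/4,1]$ we have $1/7\le G_0'\le1$, and
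$$G_n-G_0=\int_0^{1/4}(H_0-H_n)\in[0,1/128].$$
This difference is at least $1/(128e)$ when $n=M$. So $G_n(\alpha_n)=\rho$ for some $\alpha_n\in[3/4,1]$, with $\alpha_0=1$ and $\alpha_M\le1-1/(128e)$.

Suppose all gains are at most $\varepsilon$ along a sequence $T\to\infty$. Write $\overline{\mathbb E}$ and $\overline{\mathbb P}$ for expectation and probability with the period and the auction drawn uniformly.

**Step 1: visitors.** A visitor's hindsight optimum is $\sum(v_t-d_t)^+$, and it must earn this amount up to $o(T)$. Given any path, replace $d_t$ by $b_t+1/T$ in the lost periods. The feedback is unchanged, and so are the bids. The guarantee for the modified path gives
$$\sum_{\text{lost}}(v_t-b_t)^++\sum_{\text{won}}(d_t-v_t)^+=o(T).$$
Fix $\gamma>0$. In all but $o(T)$ periods, losing visitors therefore bid at least their value minus $\gamma$, and winning visitors pay at most their value plus $\gamma$.

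For visitor $k$, let $D$ be the maximum of the resident's bid and the other visitors' values in its auction, truncated at 1. In the periods just described, a win implies $v_k\ge\max\{d_k,D\}-2\gamma$. A loss implies $v_k\le\min\{d_k,D\}+2\gamma$.

The value $v_k$ is independent of $(d_k,D)$ and has density at least $1/2$. Letting $\gamma\to0$ gives $\overline{\mathbb E}|d_k\wedge1-D|=o(1)$. So the visitor earns $\overline{\mathbb E}(v_k-D)^++o(1)$ per period.

**Step 2: residents.** Write $\alpha=\alpha_n$ and
$$U=\mathbb E[(v-W)\mathbf 1\{W\le\alpha v\}]=\mathbb E(v-W/\alpha)^++(1/\alpha-1)\rho.$$
Let a resident deviate, while at least one unit of budget remains, by bidding uniformly on $[0,1]$ with probability $\gamma$ and bidding $\alpha v$ otherwise. A visitor in that auction faces only the uniform bid with probability at least $\gamma/e$. Its expected regret from bidding $b_k$ is thus at least $\gamma(b_k\wedge1-v_k)^2/(2e)$.

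Truncated visitor bids in that auction therefore differ from values by $o(T)$ in expected total. The resident's bid has bounded density and is independent of theirs. Up to $o(T)$, it spends and earns what it would against truthful visitors. Its budget lasts for $(1-O(\gamma))T$ periods, and it earns $U-O(\gamma)-o(1)$ per period. Hence the rule gives it at least $U-\varepsilon-o(1)$.

Now let $b$ be its bid under the rule. By Step 1, up to negligible errors it wins exactly when $W\le b$, and then pays at least $W$. Adding the budget constraint with multiplier $1/\alpha-1$ bounds its utility per period by
$$\overline{\mathbb E}[(v-W/\alpha)\mathbf 1\{W\le b\}]+(1/\alpha-1)\rho+o(1)\le U-\frac1{4e}\overline{\mathbb E}(b\wedge1-\alpha v)^2+o(1).$$
Since $\alpha_nv\ge3/8$, we conclude that
$$\overline{\mathbb E}(b\wedge1-\alpha_nv)^2\le4e\varepsilon+o(1),\qquad\overline{\mathbb P}(b\le1/4)\le O(\varepsilon)+o(1).\tag{A-16}$$

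**Step 3: changing one type at a time.** Define
$$\psi(b)=\int_{1/4}^1\mathbf 1\{s\ge b\}(1-s)\left(1-\frac{1-s}M\right)^{M-1}ds,$$
and let $\Phi_n=\overline{\mathbb E}\psi(b)$ in market $n$. The two types agree above $1/4$. By Step 1 and (A-16), every visitor in market $n$ earns $\Phi_n+O(\varepsilon)+o(1)$ per period.

Visitor $n+1$ can imitate type B by matching quantiles, which reproduces the play of market $n+1$. Its true and simulated values differ only below $1/4$, where it wins with frequency $O(\varepsilon)+o(1)$. Thus $\Phi_{n+1}-\Phi_n\le O(\varepsilon)+o(1)$, and
$$\Phi_M-\Phi_0\le O(M\varepsilon)+o(1).$$
On the other hand, $\psi$ is 1-Lipschitz and $-\psi'(s)\ge(1-s)/e$ on $(1/4,1)$. So (A-16) gives
$$\Phi_M-\Phi_0\ge\frac{1-\alpha_M}e\,\mathbb E[v(1-v)]-O(\sqrt\varepsilon)-o(1).$$
The first term is bounded below by a positive absolute constant. Therefore $\varepsilon=\Omega(1/M)$. ∎

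## B Proofs of key lemmas

**Proof of Lemma 4.1.** Put $w_k=r_k/\sum_jr_j$, $y_k=r_k/r_{-k}$, and
$$X_k(q)=\int_0^q(1-s^{y_k})\,ds=q-(1-w_k)q^{1+y_k}.$$
We first show that, for all $q\in[0,1]^K$,
$$\sum_kX_k(q_k)\le1-\prod_k(1-q_k).\tag{B-1}$$
Let $q$ maximize the left side minus the right side, and put $\pi_k=\prod_{j\ne k}(1-q_j)$. The derivative in $q_k$ is $1-q_k^{y_k}-\pi_k$. It is strictly decreasing and has a zero in $[0,1]$, so $q_k^{y_k}=1-\pi_k$. Consequently,
$$\sum_kX_k(q_k)=\sum_k\big(w_kq_k+(1-w_k)q_k\pi_k\big)=\sum_kw_k\Big(q_k+\sum_{j\ne k}q_j\pi_j\Big).$$
Consider independent events with probabilities $q_j$. The last parenthesis is the probability that event $k$ occurs or that some other event occurs alone. This is at most the probability of their union, which proves (B-1).

Let $x_{k,i}=X_k(i/J)-X_k((i-1)/J)$. These numbers decrease in $i$ and sum to one. For an allowed ordering $o$, let $x^o_{k,i}$ be the probability that $k$ has class $i$ and wins. By separation, it suffices to find, for every vector $c$, an allowed ordering with $c\cdot x^o\ge c\cdot x$.

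For each $k$, let $\bar c_{k,i}$ be the slopes of the least concave majorant of the partial sums of $c_{k,i}$. Summation by parts gives $c\cdot x\le\bar c\cdot x$. Applying (B-1) to the upper level sets of $\bar c$ gives $\bar c\cdot x\le\mathbb E\max_k\bar c_{k,i_k}$.

Order the pairs by decreasing $\bar c$, keeping each advertiser's classes in order and its blocks of equal $\bar c$ contiguous. Then $x^o$ is constant on each block, and $c$ and $\bar c$ have equal block sums. Hence $c\cdot x^o=\bar c\cdot x^o=\mathbb E\max_k\bar c_{k,i_k}$. Carathéodory's theorem bounds the number of orderings. ∎

**Proof of Lemma A.1.** Put $r=B'/n$ and $\epsilon=T^{-1/2}$. Let $x_t$ indicate a win. Bid $b_1=r$ and $b_{t+1}=b_t+\epsilon(r-b_tx_t)$. Then $b_t\ge r$, and
$$\sum_{s<t}b_sx_s=r(t-1)-(b_t-r)/\epsilon.$$
So at least $b_t$ remains in period $t$, and the winning bids sum to at most $B'$. Rivals pay at least each losing bid. Hence $\sum b_t\le B$.

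The inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
$$\log(1+\epsilon n)\ge\log(b_{n+1}/r)\ge\epsilon\sum(r/b_t-x_t)-\epsilon^2n.$$
By Cauchy–Schwarz, $\sum r/b_t\ge rn^2/B=nB'/B$, and the claim follows. ∎

**Proof of Lemma A.2.** Given the competing bid and tie outcome, let $\hat d$ be the least grid bid for which $\ell=0$. Then $\ell=\mathbf 1\{b<\hat d\}$ and $z\le\hat d\,\mathbf 1\{b\ge\hat d\}$. Replace $z$ by this upper bound, so that the game is finite. By the minimax theorem, it suffices to find, for each distribution of $\hat d$, a random plan with $\mathbb Eg\le0$ in every coordinate.

For $p\in[0,1)$, let $h(p)$ be the least grid point with $\mathbb P(\hat d>h(p))\le p$. If $h(p)=0$, bid zero. Otherwise mix between $h(p)$ and $h(p)-1/J$ so that $\mathbb E\ell=p$. In both cases,
$$\mathbb E\ell\le p,\qquad\mathbb Ez\le\int_p^1h(q)\,dq,\qquad\mathbb E[b\ell]\ge p\,h(p)-1/J.$$
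In class $i$, use this bid with $p=a^{1/y}$ and $a$ uniform on $((i-1)/J,i/J)$, taking $p=0$ if $y=0$. The coordinates indexed by pairs then have nonpositive mean. With $Z(y)=\int_0^1h(q)q^y\,dq$, identity (2) gives $\mathbb Ez\le Z(y)$ and $\mathbb E[b\ell]\ge yZ(y)-1/J$.

If $Z(0)\le r$, take $y=0$. Otherwise $Z(y^\circ)=r$ for some $y^\circ\le J/r-1$, because $Z(y)\le J/(1+y)$. Round $y^\circ$ up to a multiple $y$ of $J^{-2}$. Then $Z(y)\le r$, and
$$y\big(r-Z(y)\big)\le\frac{yJ(y-y^\circ)}{(1+y)(1+y^\circ)}\le\frac1J.$$
So the last two coordinates also have nonpositive mean. ∎

**Proof of Lemma A.3.** By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat F-F_j\|_\infty\le T^{-1/5}$ with probability $1-o(1)$. Each class then has probability within $2T^{-1/5}$ of $1/J$. Given the past, the class, the plan and the competing bids are independent.

We have $\|g\|=O(J)$ and $\|Q\|=O(JT)$. So the conditional mean of $Q\cdot g$ is at most $O(J^3T^{4/5})$. Sum the inequality
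$$\|(Q+g)^+\|^2\le\|Q\|^2+2Q\cdot g+\|g\|^2$$
and apply Azuma's inequality. With probability $1-o(1)$, $\|Q\|\le T^{11/12}$ at all times.

Over any interval, each coordinate of $\sum g$ is at most the final value of that coordinate of $Q$. This proves parts 1 and 2. There are $O(J^4)$ pairs $(y,i)$, so every bounded nonnegative function $\vartheta$ also satisfies
$$\sum\vartheta(y_t,i_t)(\ell_t-p_{y_t,i_t})\le o(T).\tag{B-2}$$
Losses with bid $J$ cost a rival at least $J$ each, so there are $O(T/J)$ of them. We may therefore treat $\ell_t$ as the loss indicator.

For part 3, a value in class $i$ is at least $\phi_j((i+1)/J)$, with $\phi_j=0$ on $[1,\infty)$. Apply (B-2) to this weight, and then Azuma's inequality to the classes. Up to $o(T)$, the value won is at least
$$\sum_t\frac1J\sum_i\phi_j\big((i+1)/J\big)(1-p_{y_t,i})\ge\sum_t\big(V_j(1/y_t)-2\bar v/J\big).$$

For part 4, write $p_t=p_{y_t,i_t}$ and $\vartheta_t=\phi_k(p_t)$. Then
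$$v_{k,t}\ell_t\le(v_{k,t}-\vartheta_t)^++\vartheta_tp_t+\vartheta_t(\ell_t-p_t).$$
The last term is controlled by (B-2). Given the past and $p_t$, the first two terms have mean $\int_0^{p_t}\phi_k$. Averaging over the class gives, up to $o(1)$,
$$\int_0^1\int_0^{a^{1/y_t}}\phi_k(q)\,dq\,da=V_k(y_t).$$
Azuma's inequality completes the bound on value. The same argument with values identically 1 bounds the number of wins. ∎

**Proof of Lemma A.4.** Given the past and the current bid of $k$, the classes of the other advertisers are independent. Each class probability is within $2T^{-1/5}$ of $1/J$. By Azuma's inequality, compliant advertisers pass the checks.

As long as $k$ passes them too, each profile of classes occurs equally often under each ordering, up to $O(T^{9/10})$ periods. There are at most $(KJ+1)J^K$ such combinations. So the wins in each class agree with Lemma 4.1, up to $O(T^{11/12})$. Every price is within $KJ/T$ of $\sum_jr_j$, which gives part 1. Part 2 follows from the lower bound on the values in a class used in Lemma A.3.

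For part 3, fix an ordering, and let $x(i)$ be the probability that $k$ wins when it declares class $i$ against uniform classes. Under this ordering, $k$ wins value $\sum v_{k,t}x(i_t)+O(T^{9/10})$, by Azuma's inequality. The function $x$ is nonincreasing. The declared classes are uniform up to the tolerance of the check. The empirical distribution of the values is $F_k$ up to $O(T^{9/10})$ periods, simultaneously for all prefixes.

By the rearrangement inequality, the sum is largest when higher values are matched to lower class indices. Summing the resulting bound over orderings and applying Lemma 4.1 gives the claim. ∎
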